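# From Margins to Least Squares: Why Row Normalization Can Lose to Adam and Muon at Small Batch Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Song, and Yun (2026) proved that row-normalized optimizers are more accurate than Adam and Muon on Gaussian clouds with $k\approx\alpha d$ classes in dimension $d$. Their stochastic results assume a bounded number of mini-batches per epoch. We show that these results fail for small batches, because row normalization then learns a different classifier. Let the batch size $b$ and momentum $\beta$ satisfy $2\le b/(1-\beta)\le d^{c_0}$, where $c_0>0$ is an absolute constant, and start from zero with small decaying steps. Although the data are separable, the centered weights of row-normalized SGD stay bounded and settle near a multiple of the ordinary least-squares classifier. We compute the population-error exponent exactly. In the isotropic model it is always below the full-batch value $1/2$, and at $\alpha=1$ it tends to zero with the training noise. The accuracy ordering therefore reverses against full-batch Adam, high-momentum Muon and Signum, and AdamProxy, by an arbitrarily large factor in the exponent. Under anisotropy the same effect can help, and it overturns the known example in which Adam beats row normalization.

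## 1 Introduction

Normalizing each row of the update is an inexpensive alternative to Adam and Muon for training language models (Glentis et al., 2026; Deng et al., 2026). Kim, Song, and Yun (2026), abbreviated KSY below, gave a statistical argument in its favor. On Gaussian clouds with many classes, row-normalized methods approach a row-norm max-margin classifier, whose rows point along the class means. Adam and Muon maximize other margins, distort the class means, and incur exponentially larger population error.

KSY extend this comparison to random reshuffling, provided that each batch holds a constant fraction of the training set. Every row of the gradient then typically sees examples of its own class. With a small batch and many classes, most rows see none, and normalization inflates their tiny gradients to unit length. This leads to the question studied here: *is the large-batch assumption needed, and which classifier does row normalization learn without it?*

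The known margin guarantees are vacuous in this regime, so we follow the stochastic trajectory directly. The inflated gradients turn out to act as a restoring force proportional to the feature covariance. This force halts the growth of the margin and multiplies the class means by the inverse covariance.

### 1.1 Our Contributions

- **A least-squares implicit bias.** Small-batch row-normalized SGD on the cross-entropy loss approaches the least-squares classifier (Theorem 3.2). The result concerns the actual random-reshuffling iterates over an infinite horizon. It covers every fixed batch size $b\ge2$ with every fixed momentum.
- **A lower bound on the batch size needed for the row-norm advantage.** We obtain the exact error exponent (Corollary 3.3). It follows that the stochastic orderings of KSY require an effective batch size at least polynomial in $d$.
    - **Infinite horizon.** Row normalization can lose to Adam, Muon, Signum, and AdamProxy on balanced isotropic data (Theorem 3.1).
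    - **Identical hyperparameters.** Without momentum, it loses to spectral SGD at every aspect ratio over a long training window (Proposition 3.4).
- **The opposite reversal under anisotropy.** In the coordinate-aligned example where KSY show that Adam wins, small batches put row normalization ahead once $\alpha>\pi/(\pi-2)$ (Corollary 4.1).

### 1.2 Related Work

**Population performance of row normalization.** We take the data model, the error exponent, and the guarantees for the full-batch and high-momentum competitors from KSY. Braun et al. (2026) show that row normalization can help or hurt in binary matrix classification with anisotropic noise. Their algorithms are full-batch, and they leave stochastic gradients and momentum open. Our reversal requires neither anisotropy nor class imbalance.

**Implicit bias of stochastic normalized methods.** Fan et al. (2025) prove margin maximization for full-batch normalized steepest descent. Li et al. (2026) recover it approximately under reshuffling when the momentum is close enough to one, depending on the number of batches. They also give a two-point failure of SignSGD and a different bias at batch size one on orthogonal data, both without momentum. Baek et al. (2025) show that per-sample Adam departs from its full-batch bias and introduce AdamProxy. That normalizing a stochastic gradient biases its mean is well known (Karimireddy et al., 2019). To our knowledge, this bias has not previously been identified with least squares.

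**Least squares and proof techniques.** Max-margin and least-squares classifiers can coincide when the dimension far exceeds the sample size (Wang et al., 2021). Here the sample size far exceeds the dimension, and the two differ. Our singularity at $\alpha=1$ has the same random-matrix origin as the peak in ridgeless regression (Hastie et al., 2022). The proof uses the ODE method (Kushner and Yin, 2003), leave-one-out arguments (El Karoui et al., 2013), and the freezing of weights inside a momentum buffer, as in Li et al. and KSY.

## 2 Preliminaries

**Notation.** A classifier $W\in\mathbb R^{k\times d}$ has rows $w_j^\top$ and average row $\bar w$. We write $\|\cdot\|$ for the Euclidean norm. "With high probability" (w.h.p.) and $o_{\mathbb P}(1)$ refer to $d\to\infty$, over both the data and the reshuffling. Limits in training time are taken first.

**Data model.** The case $\Gamma=I_d$ of the following assumption, which we call isotropic, is an instance of Assumptions 2.1–2.2 of KSY.

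**Assumption 2.1 (Balanced Gaussian clouds).** Fix $\alpha>0$, $r\ge0$, and $K\ge1$, with $r>0$ or $\alpha>1$. Let $k/d\to\alpha$, $d\le n\le d^K$, and $N=kn$. Let $\operatorname{tr}\Gamma=d$ and $K^{-1}I\preceq\Gamma\preceq KI$. The training set has $n$ examples of each class, and
$$x_p=\mu_{y_p}+rz_p\quad(p\in[N]),\qquad X^{\rm te}=\mu_Y+r_{\rm te}z^{\rm te}.$$
All $\mu_i$, $z_p$, and $z^{\rm te}$ are independent $\mathcal N(0,\Gamma)$ vectors, independent of $Y$. The test noise $r_{\rm te}>0$ is bounded, and $\pi_{\min}:=\min_i\mathbb P(Y=i)$ satisfies $\log(1/\pi_{\min})=o(d)$.

**Loss and population accuracy.** Let $L(W)$ be the average cross-entropy of the logits $Wx_p$. Let $\operatorname{Acc}(W)$ be the probability that the true class has the strictly largest test score. The error exponent is
$$\mathsf F_d(W):=-\frac{2r_{\rm te}^2}{d}\log\bigl(1-\operatorname{Acc}(W)\bigr),$$
so larger values are better. The least-squares classifier $W^{\rm ls}$ is the slope in the minimization of $\sum_p\|Wx_p+u-e_{y_p}\|^2$ over $W$ and $u\in\mathbb R^k$, where $e_y$ is the one-hot label.

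**Optimizers.** Under random reshuffling (RR), each epoch splits a fresh random permutation into batches of size $b$, where $b\mid N$. With batch gradient $G_t$ and $M_0=0$, set
$$M_{t+1}=\beta M_t+(1-\beta)G_t,\qquad W_{t+1}=W_t-\eta_t\,\mathsf U(M_{t+1}).$$
For RR-RowSGDM, $\mathsf U$ scales each row to unit length. For RR-Muon it is the polar factor from the compact SVD, and for RR-Signum it is the entrywise sign. Spectral SGD is RR-Muon with $\beta=0$. An unadorned $W_t$ denotes the RR-RowSGDM iterate.

As in KSY, Adam has no stability constant or bias correction. AdamProxy takes one step per epoch, with that epoch's total step size, along $-\mathbb E[G]/\sqrt{\mathbb E[G^2]}$. Here $G$ is the gradient of a uniformly random batch, and the operations are entrywise.

**Assumption 2.2 (Small effective batch).** The effective batch size $B:=b/(1-\beta)$ satisfies $2\le B\le d^{c_0}$, where $c_0>0$ is a sufficiently small absolute constant.

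**Assumption 2.3 (Initialization and learning rate).** $W_0=0$ and $\eta_t=\eta_0(t+1)^{-a}$, with fixed $a\in(0,1]$ and $0<\eta_0\le N^{-10}$.

These schedules are among those allowed by KSY. We have not optimized the bound on $\eta_0$.

## 3 Main Results

Section 3.1 treats the limit $t\to\infty$. Section 3.2 compares row and spectral normalization with all hyperparameters equal.

### 3.1 Comparison of Optimizers at Small Batch Sizes

**Theorem 3.1 (Reversed accuracy ordering).** Suppose Assumptions 2.1–2.3 hold with $\Gamma=I_d$. There is an absolute constant $c_1>0$ such that, w.h.p.,
$$\limsup_{t\to\infty}\operatorname{Acc}(W_t)<\liminf_{t\to\infty}\operatorname{Acc}(W_t^{\rm opt})$$
in each of the following cases.

1. $\alpha=1$ and $0<r\le1/2$. The competitor is full-batch Adam or Muon, or it is RR-Muon or RR-Signum with the same batch size $b$ and any momentum sufficiently close to one, depending on the data.
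2. $1<\alpha<1+c_1$, $r=0$, and $b\ge2$. The competitor is AdamProxy with the same batch size $b$.

Propositions 3.4 and 3.6 of KSY give the opposite ordering whenever $N/b$ is bounded and each optimizer's momentum exceeds a dimension-free threshold. Theorem 3.1 shows that no such threshold exists at a fixed batch size. Any extension of those propositions must keep the effective batch size of the row method above $d^{c_0}$.

**Proof idea.** We expand the mean update of each row around an explicit linear flow. The rows interact only through the softmax normalizers of the training examples, and a direct norm bound on this interaction is too large to give stability. The interaction has two parts. A row's own class contributes a dissipative term. The other classes move all correct-class logits by nearly the same amount, which normalization ignores. These two facts keep the iterates near the linear flow for all time and identify the limit.

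**Theorem 3.2 (Limiting classifier geometry).** Under Assumptions 2.1–2.3, w.h.p. the training data are linearly separable and there is a finite $\lambda>0$ such that
$$\limsup_{t\to\infty}\ \max_{j\in[k]}\frac{\|w_{j,t}-\bar w_t-\lambda w_j^{\rm ls}\|}{\|\lambda w_j^{\rm ls}\|}\le d^{-1/3}.$$
In particular, the centered iterates are bounded and the training loss does not tend to zero.

**Underlying mechanism.** For intuition, take $b=2$, $\beta=0$, and nearly orthonormal features. With probability about $2/k$ the batch contains class $j$, and row $j$ moves toward that example. Otherwise it moves along the unit vector proportional to $-(s_1x_1+s_2x_2)$, where $s_1,s_2$ are the softmax probabilities of class $j$ on the two examples.

Only the ratio $s_1/s_2\approx\exp(w_j^\top(x_1-x_2))$ matters, so this force does not weaken as the loss falls. Apart from a shift common to all rows, its mean is approximately $-\operatorname{Cov}(x)w_j/\sqrt2$. The two forces balance when $\operatorname{Cov}(x)w_j$ is proportional to the class mean, which is the least-squares normal equation. At $b=1$ and $\beta=0$ there is no ratio and no restoring force, which is why Assumption 2.2 excludes $B=1$.

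**Corollary 3.3 (Population-error exponent).** Suppose Assumptions 2.1–2.3 hold, and let $\ell\in(0,1)$ be the smaller root of $(1-\ell)(1-\alpha\ell)=\alpha r^2\ell$. Then
$$\limsup_{t\to\infty}\Bigl|\mathsf F_d(W_t)-\frac{1-\alpha\ell^2}{2}\Bigr|=o_{\mathbb P}(1).$$
If moreover $\beta=0$ and $b\ge2$ is fixed, then
$$\limsup_{t\to\infty}\Bigl|L(W_t)-\log k+\frac{b}{\sqrt b-1}\cdot\frac{\ell}{1-\ell}\Bigr|=o_{\mathbb P}(1).$$

The exponent does not depend on $b$ or $\beta$. As $r\downarrow0$ it tends to $\frac12(1-\min\{\alpha,1/\alpha\})$, and at $\alpha=1$ it is at most $r$. The table compares it with the full-batch exponents of KSY at $\alpha=1$ and $\Gamma=I_d$.

| Optimizer | Exponent |
|---|---|
| Full-batch row normalization | $0.500$ |
| Full-batch Muon | $32/(9\pi^2)\approx0.360$ |
| Full-batch Adam | $1/\pi\approx0.318$ |
| Small-batch row normalization, $r=1$ | $0.427$ |
| Small-batch row normalization, $r=0.5$ | $0.314$ |
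| Small-batch row normalization, $r=0.1$ | $0.091$ |

### 3.2 Comparison at Identical Hyperparameters

The competitors in Theorem 3.1 average over more examples than the row method does. The next result removes that difference.

**Proposition 3.4 (Row versus spectral SGD).** Suppose Assumptions 2.1–2.3 hold with $\Gamma=I_d$ and $\beta=0$. Run spectral SGD with the same initialization, batches, and step sizes, and put $\mathsf T_t:=\frac bk\sqrt{d(1+r^2)}\sum_{s<t}\eta_s$. Uniformly over all $t$ with $d^{1/10}\le\mathsf T_t\le d^{1/3}$,
$$\mathsf F_d(W_t^{\rm spec})=\frac12+o_{\mathbb P}(1),\qquad \mathsf F_d(W_t)=\frac{1-\alpha\ell^2}{2}+o_{\mathbb P}(1).$$
On this window, w.h.p. $L(W_t^{\rm spec})\le e^{-c\mathsf T_t}$ for some $c=c(r)>0$.

The two normalizations thus exchange their full-batch roles: the spectral method preserves the class means, and the row method distorts them.

## 4 Extension to Anisotropic Gaussian Models

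The exponent in Corollary 3.3 does not depend on $\Gamma$, whereas the full-batch exponents do. Let $r=0$ and $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_d)$. Suppose the limits $\bar\gamma_q=\lim d^{-1}\sum_i\gamma_i^q$ exist for $q\in\{1/2,2\}$ and satisfy $2\bar\gamma_{1/2}^2\bar\gamma_2>\pi$. KSY (Propositions 4.5 and G.4) show that full-batch row normalization then has exponent $1/(2\bar\gamma_2)$ and loses to full-batch Adam, whose exponent is $\bar\gamma_{1/2}^2/\pi$.

**Corollary 4.1 (Recovery through small batches).** In this setting, suppose Assumptions 2.1–2.3 hold and $\alpha>\pi/(\pi-2)\approx2.75$. Then w.h.p. $\liminf_t\operatorname{Acc}(W_t)>\limsup_t\operatorname{Acc}(W_t^{\rm Adam})$.

*Proof.* Here $\ell=1/\alpha$, so the exponent of $W_t$ is $(1-1/\alpha)/2>1/\pi$. Jensen's inequality gives $\bar\gamma_{1/2}\le1$. ∎

## 5 Conclusion

**Implications.** The norm that defines an optimizer does not by itself determine the learned geometry. Row normalization learns the class means with large batches and the least-squares classifier with small ones. The change is large enough to reverse both the isotropic and the coordinate-aligned orderings of KSY.

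**Limitations and outlook.** The range $B\le d^{c_0}$ is unlikely to be sharp. The linearization suggests a transition near $B\asymp k$, up to logarithms, but we do not prove this. The mini-batch experiments of KSY have $B>k$ and do not conflict with our results. We assume balanced classes, zero initialization, and small steps, and other initializations may have other limits. The comparison at identical hyperparameters is proved only without momentum and on a finite window.

## Overview of the Appendix

Appendix A collects estimates on the data. Appendix B analyzes the row-normalized dynamics and proves Theorem 3.2. Appendix C computes the exponent and proves the comparisons.

## A Gaussian Estimates

**Normalization.** Divide the training features by $\sqrt{d(1+r^2)}$, and multiply the weights and step sizes by the same number. Logits and normalized updates are unchanged. We keep the symbols $x_p,W_t,\eta_t$ and do not rescale the $\mu_i$.

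Let $I_j$ index the examples of class $j$, and let $m_j$ be their mean. Put $\vartheta=1/(1+r^2)$ and $\vartheta_n=\vartheta+(1-\vartheta)/n$. Then $\mathbb E[x_pm_j^\top]=\vartheta_n\Gamma/d$ for $p\in I_j$.

**Error notation.** Set
$$H=\lceil20\log N/(1-\beta)\rceil,\qquad J=bH,$$
so that $20\log N\le J\le21B\log N$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $\|X\|\le J^{C_0}Y$ for all large $d$, where $C_0$ is absolute. Such bounds are uniform in all indices and times. Only finitely many exponents $C_0$ occur, and we choose $c_0$ so that each satisfies $J^{C_0}\le d^{1/100}$ for large $d$. Constants $c,C>0$ may depend on $\alpha,r,K$.

**Deleted classes.** For a set $\mathcal S$ of at most two classes, let $\mathbb E_{\mathcal S}$ be the average over examples $q$ outside those classes. Define $\bar x_{\mathcal S}=\mathbb E_{\mathcal S}x_q$ and
$$\Sigma_{\mathcal S}=d\,\mathbb E_{\mathcal S}(x_q-\bar x_{\mathcal S})(x_q-\bar x_{\mathcal S})^\top,\qquad A_{\mathcal S}(\tau)=e^{-\tau\Sigma_{\mathcal S}},\qquad R_{\mathcal S}(\tau)=\int_0^\tau A_{\mathcal S}(s)\,ds.$$
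We write $\Sigma,\Sigma_j,\Sigma_{jl}$ for $\mathcal S=\varnothing,\{j\},\{j,l\}$, and likewise for the other symbols. Let $\varrho(\tau)=\vartheta_n\operatorname{tr}(\Gamma R(\tau))/d$. For functions of an example, $L^2$ refers to the uniform distribution, and $\mathcal C$ subtracts the mean over $[N]$.

**Lemma A.1 (Common Gaussian event).** With high probability:

- **(G1)** $\|x_p\|^2=1+O_\prec(d^{-1/2})$, and $x_p^\top x_q=\vartheta\mathbf 1\{y_p=y_q\}+O_\prec(d^{-1/2})$ for $p\ne q$.
- **(G2)** $cI\preceq\Sigma_{\mathcal S}\preceq CI$ and $\|\bar x_{\mathcal S}\|\le Cd^{-1/2}$. Deleting one further class changes each of $\Sigma_{\mathcal S}$, $A_{\mathcal S}(\tau)$, $R_{\mathcal S}(\tau)$ by at most $C$ in Frobenius norm.
- **(G3)** For all $\tau\in[0,\infty]$, $p\in I_j$, and $q\notin I_j$,
$$x_q^\top R_jm_j\prec d^{-1/2},\qquad x_p^\top R_jm_j-\varrho\prec d^{-1/2},\qquad |\bar x_j^\top R_jm_j|+|\bar x_j^\top A_jx_p|\prec d^{-1}.$$
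- **(G4)** $m_i^\top\Sigma_i^{-1}\Sigma_j^{-1}m_j=\mathbf 1\{i=j\}\,\vartheta_n\operatorname{tr}(\Gamma\Sigma^{-2})/d+O_\prec(d^{-1/2})$.

*Proof.* Let each of $x,x'$ be $m_j$ or an example of class $j$, and let $u$ and $D$ be independent of that class. Gaussian tails and the Hanson–Wright inequality (Rudelson and Vershynin, 2013) give
$$u^\top x\prec\frac{\|u\|}{\sqrt d},\qquad Dx\prec\frac{\|D\|_{\rm F}}{\sqrt d},\qquad x^\top Dx'-\mathbb E[x^\top Dx'\mid D]\prec\frac{\|D\|_{\rm F}}{d}, \tag{1}$$
except with probability $Ce^{-cJ^2}$. This allows union bounds over polynomially many events, and (G1) follows.

For the bounds on $\Sigma_{\mathcal S}$, conjugation by $\Gamma^{1/2}$ reduces us to $\Gamma=I$. Put $k'=k-|\mathcal S|$. The between-class part of $\Sigma_{\mathcal S}$ is $\vartheta_n\mathcal W/k'$, where $\mathcal W$ is standard Wishart with $k'-1$ degrees of freedom. The within-class part is $(1-\vartheta)/(nk')$ times a Wishart matrix with $(n-1)k'\gg d$ degrees of freedom.

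The singular values of an $M\times d$ standard Gaussian matrix lie within $\sqrt d+u$ of $\sqrt M$, except with probability $2e^{-u^2/2}$ (Vershynin, 2012, Corollary 5.35). Taking $u=d^{1/4}$ gives
$$\Sigma_{\mathcal S}=\vartheta(\mathcal W/k+r^2I)+o(1) \tag{2}$$
in operator norm. It also gives both spectral bounds, because $r>0$ or $\alpha>1$. The bound on $\bar x_{\mathcal S}$ is a chi-square tail bound.

Let $\operatorname{Cov}_{I_j}$ be the empirical covariance within class $j$. Then
$$\Sigma=\Bigl(1-\frac1k\Bigr)\Sigma_j+\frac dk\operatorname{Cov}_{I_j}+\frac dk\Bigl(1-\frac1k\Bigr)(m_j-\bar x_j)(m_j-\bar x_j)^\top. \tag{3}$$
The last two terms are positive semidefinite with bounded trace, so $\|\Sigma-\Sigma_j\|_{\rm F}\le C$. Duhamel's formula gives $\|A(\tau)-A_j(\tau)\|_{\rm F}\le C\tau e^{-c\tau}$, and integration handles $R$. A second deletion is treated in the same way. This proves (G2).

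On this event, $A_{\mathcal S}$ and $R_{\mathcal S}$ are $C$-Lipschitz in $\tau$ and lie within $Ce^{-c\tau}$ of their limits, in operator norm. It therefore suffices to prove (G3) on a grid of spacing $d^{-3}$ in $[0,J^2]$. There it follows from (1) and $|\operatorname{tr}\Gamma(R-R_j)|\le C\sqrt d$. The case $i=j$ of (G4) is identical.

For $i\ne j$, (1) gives $(\Sigma_j^{-1}-\Sigma_{ij}^{-1})m_j\prec d^{-1/2}$. The vector $\Sigma_i^{-1}\Sigma_{ij}^{-1}m_j$ is independent of class $i$, so another use of (1) proves (G4). ∎

By (G2), $\mathbb E_{\mathcal S}x_qx_q^\top\preceq CI/d$. Hence, for $q$ uniform outside $\mathcal S$ and any scalar random variable $\xi$,
$$\|\mathbb E[\xi x_q]\|\le\frac{C\|\xi\|_{L^2}}{\sqrt d},\qquad \|u^\top x_q\|_{L^2}\le\frac{C\|u\|}{\sqrt d},\qquad \|x_q^\top Dx_q\|_{L^2}\le\frac{C\|D\|_{\rm F}}{\sqrt d}. \tag{4}$$

The next lemma says that reweighting the training examples moves all correct-class logits by nearly the same amount. The weights may depend on the data.

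**Lemma A.2 (Decoupling).** For $\tau,\tau'\ge0$ and $p\in I_j$, define
$$T(p,q)=d\,\bigl(x_p^\top A_j(\tau')x_q\bigr)\bigl(x_q^\top R_j(\tau)m_j\bigr)\mathbf 1\{q\notin I_j\},\qquad (T\Delta)_p=\frac1N\sum_qT(p,q)\Delta_q.$$
With high probability, $\|\mathcal CT\Delta\|_{L^2}\prec d^{-1/4}\|\Delta\|_{L^2}$ for all $\tau,\tau'$ and all $\Delta\in\mathbb R^N$.

*Proof.* As above, it suffices to take $\tau,\tau'$ on a grid. Given the classes other than $j$, the conditional mean of $T(p,q)$ is
$$\bar T(p,q)=\vartheta_nx_q^\top A_j\Gamma R_jx_q\,\mathbf 1\{q\notin I_j\}.$$
By (G2), (4), and $|I_j|/N=1/k$, this differs from $\vartheta_nx_q^\top A\Gamma Rx_q$ by $O(d^{-1/2})$ in $L^2(q)$. The latter kernel does not depend on $p$, so $\mathcal C$ annihilates it. Thus $\|\mathcal C\bar T\|_{\rm op}\le Cd^{-1/2}$.

Put $\tilde T=T-\bar T$, and write $\tilde T_p=\tilde T(p,\cdot)$. By (1), all entries of $\tilde T$ are $O_\prec(1)$. The Schur test gives
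$$\|\tilde T\|_{\rm op}^2\le\max_p\frac1N\sum_{p'}|\langle\tilde T_p,\tilde T_{p'}\rangle_{L^2}|.$$
Pairs from the same class contribute $O_\prec(1/k)$.

Now take $p\in I_j$ and $p'\in I_l$ with $j\ne l$. Define $h$ by the formula for $\tilde T_{p'}$ with $A_l,R_l$ replaced by $A_{jl},R_{jl}$, and set $h=0$ on $I_j\cup I_l$. Then $h$ is independent of class $j$, and $\|h\|_\infty\prec1$. By (1) and (G2), both $(A_l-A_{jl})x_{p'}$ and $(R_l-R_{jl})m_l$ are $O_\prec(d^{-1/2})$.

Replace the two factors in $T(p',q)$ one at a time. By (4), the change in one factor has $L^2$ norm $O_\prec(d^{-1})$, while the other factor is uniformly $O_\prec(d^{-1/2})$. The conditional mean changes by $O(d^{-1/2})$ in $L^2$, and deleting $I_j$ costs $O_\prec(d^{-1/2})$. Therefore $\|h-\tilde T_{p'}\|_{L^2}\prec d^{-1/2}$.

Finally,
$$\langle\tilde T_p,h\rangle_{L^2}=x_p^\top Dm_j-\mathbb E[x_p^\top Dm_j\mid D],\qquad D=A_j\Bigl(\frac dN\sum_qh(q)x_qx_q^\top\Bigr)R_j.$$
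The matrix $D$ is independent of class $j$, and $\|D\|_{\rm op}\prec1$. By (1), the inner product is $O_\prec(d^{-1/2})$. Hence $\|\tilde T\|_{\rm op}^2\prec d^{-1/2}$. ∎

From now on we fix data satisfying both lemmas.

## B Implicit Bias of Small-Batch Row Normalization

### B.1 The mean update

A window $(p_1,\dots,p_J)$ lists the examples in the last $H$ batches, most recent first. Its momentum weights are $\omega_s\propto\beta^{\lfloor(s-1)/b\rfloor}$, with $0^0=1$, normalized so that $\sum_s\omega_s^2=1$. For $V\in\mathbb R^{k\times d}$, set
$$c_{pj}=\mathbf 1\{y_p=j\}-\operatorname{softmax}_j(Vx_p),\qquad \Delta=\mathcal C\Bigl(\log\sum_le^{v_l^\top x_p}\Bigr)_{p\in[N]}.$$

Let $U_j(V)$ be the unit vector along $\sum_s\omega_sc_{p_sj}x_{p_s}$, and let $U_0(V)$ be the unit vector along $-\sum_s\omega_se^{-\Delta_{p_s}}x_{p_s}$. The vector $U_0$ does not depend on $j$ and will be absorbed into a common row shift. Define
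$$F_j(V)=\mathbb E[U_j(V)-U_0(V)],$$
where the $p_s$ are independent and uniform on $[N]$. By (G1), whenever the sign of $\xi_s$ depends only on the label of $p_s$,
$$\Bigl\|\sum_s\xi_sx_{p_s}\Bigr\|^2\ge\frac12\sum_s\xi_s^2. \tag{5}$$
If the labels are distinct, the left side equals $(1+O_\prec(d^{-1/2}))\sum_s\xi_s^2$.

For $h\in\mathbb R^J$, let
$$f_s(h)=\frac{\omega_se^{h_s}}{(\sum_u\omega_u^2e^{2h_u})^{1/2}},\qquad\text{so that}\qquad\partial_uf_s=f_s\,(\mathbf 1\{u=s\}-f_u^2).$$
Let $\phi_s(y)$ be the value of $f_s$ when $h_s=y$ and all other coordinates vanish. The function $\phi=\sum_s\phi_s$ is nondecreasing. With $y_*=\log(k-1)$, define
$$\kappa=\sum_s\omega_s(1-\omega_s^2),\qquad\Lambda=\frac{d}{\kappa k}\bigl(\phi(y_*)+\phi(0)\bigr),\qquad\theta=\frac{d}{\kappa k}\bigl(\phi'(y_*)+\phi'(0)\bigr).$$
Since $B\ge2$, either $b\ge2$ or $\beta\ge1/2$, so $\max_s\omega_s^2\le4/5$. Therefore $1/5\le\kappa\le\phi(0)$, $\ d/k\le\Lambda\prec1$, and $0\le\theta\prec1$.

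The reference flow is
$$v_j^*(\tau)=\Lambda R_j(\tau)m_j,\qquad\text{which solves}\qquad\dot v_j^*=\Lambda m_j-\Sigma_jv_j^*,\quad v_j^*(0)=0.$$
Call $V$ *admissible at time $\tau$* if the errors $\delta_j=v_j-v_j^*(\tau)$ satisfy $\max_j\|\delta_j\|\le d^{-1/4}$. Give arrays $\delta=(\delta_j)$ the Hilbert norm $|\delta|^2=k^{-1}\sum_j\|\delta_j\|^2$. Define a linear map into $L^2$, together with its adjoint, by
$$\mathcal A\delta=\mathcal C(\delta_{y_p}^\top x_p)_{p\in[N]},\qquad(\mathcal A^*\xi)_j=\frac1n\sum_{p\in I_j}(\mathcal C\xi)_px_p.$$
Its operator norm is at most $2$.

Suppose $V$ is admissible. For fixed $j$ and $q\notin I_j$, write $z_q=v_j^\top x_q$ and $z_q^*=v_j^{*\top}x_q$ for the wrong-class logits. By (G3) and (4),
$$z_q^*\prec d^{-1/2},\qquad|z_q|\le Cd^{-1/4},\qquad\|z-z^*\|_{L^2}\le Cd^{-3/4},\qquad\|z^2\|_{L^2}\prec d^{-1}. \tag{6}$$
Let $\zeta_p=\log\bigl(\frac1{k-1}\sum_{l\ne y_p}e^{v_l^\top x_p}\bigr)$. Then $|\zeta_p|\le\frac Ck\sum_{l\ne y_p}|v_l^\top x_p|$, so
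$$\|\zeta\|_{L^2}\prec d^{-1/2},\qquad\|\zeta\|_\infty\le C|\delta|+O_\prec(d^{-1/2}). \tag{7}$$

The log-normalizer of example $p$ is $\log(e^{v_{y_p}^\top x_p}+(k-1)e^{\zeta_p})$. By (G3), $v_{y_p}^\top x_p=\Lambda\varrho(\tau)+\delta_{y_p}^\top x_p+O_\prec(d^{-1/2})$. Taylor expansion at $(\Lambda\varrho(\tau),0)$, followed by centering, gives the entrywise estimate
$$\Delta=\sigma\,\mathcal A\delta+(1-\sigma)\zeta+O_\prec(d^{-1/2}),\qquad\sigma=\frac{e^{\Lambda\varrho(\tau)}}{e^{\Lambda\varrho(\tau)}+k-1}\in[0,1]. \tag{8}$$
In particular $\|\Delta\|_\infty\le Cd^{-1/4}$. Since $\Delta$ has mean zero on $[N]$, we also have $\mathbb E_j\Delta=O(1/k)$.

**Lemma B.1 (Drift expansion).** There are deterministic scalars $\kappa_1,\kappa_2\prec1$ such that every admissible $V$ satisfies
$$\frac d\kappa F_j(V)=\Lambda m_j-\Sigma_jv_j-\theta\sigma(\mathcal A^*\mathcal A\delta)_j+g_j+\rho_j,$$
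where
$$g_j=d\,\mathbb E_j\bigl[\Delta_qz_q^*(\kappa_1x_q+\kappa_2\bar x_j)\bigr],\qquad\rho_j\prec d^{-1/2}+\frac1n\sum_{p\in I_j}|\zeta_p|.$$

*Proof.* Up to a common positive factor, $c_{qj}=-e^{z_q-\Delta_q}$ for $q\notin I_j$, and $c_{pj}=(k-1)e^{\zeta_p-\Delta_p}$ for $p\in I_j$. We split the expectation according to the number of window entries in $I_j$. Two or more entries occur with probability at most $J^2/k^2$ and contribute $O_\prec(d^{-2})$.

*No entry in $I_j$.* This has probability $1-O(J/k)$, and the entries are then independent and uniform outside $I_j$. Abbreviate $x_s=x_{p_s}$, and similarly for $z,z^*,\Delta$. Put $\tilde f_s(h)=\omega_se^{h_s}/\|\sum_u\omega_ue^{h_u}x_u\|$. Then
$$U_j-U_0=-\sum_s\bigl[\tilde f_s(z-\Delta)-\tilde f_s(-\Delta)\bigr]x_s.$$

By (5), the partial derivatives of $\tilde f_s$ of order at most three are $O_\prec(1)$ on $\|h\|_\infty\le1$. Let $\mathcal R$ be the event that a label is repeated. Off $\mathcal R$, (G1) shows that these derivatives differ from those of $f_s$ by $O_\prec(d^{-1/2})$. Expanding first in $z$ and then in $\Delta$ gives
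$$\tilde f_s(z-\Delta)-\tilde f_s(-\Delta)=\sum_u\partial_uf_s(0)z_u-\sum_{u,u'}\partial_{uu'}f_s(0)z_u^*\Delta_{u'}+\xi_s,$$
$$\xi_s\prec\sum_u\Bigl(z_u^2+|z_u|\bigl(d^{-1/2}+\mathbf 1_{\mathcal R}\bigr)+d^{-1/4}|z_u-z_u^*|\Bigr).$$
Since $\mathbb P(\mathcal R\mid p_u)\le J^2/(k-1)$, (6) gives $\|\xi_s\|_{L^2}\prec d^{-1}$. By (4), $\mathbb E[\xi_sx_s]\prec d^{-3/2}$.

For the linear terms, $\sum_s\partial_sf_s(0)=\kappa$ and $\sum_{s\ne u}\partial_uf_s(0)=-\kappa$. Independence then gives
$$\sum_{s,u}\partial_uf_s(0)\,\mathbb E[z_ux_s]=\kappa\bigl(\mathbb E_jx_qx_q^\top-\bar x_j\bar x_j^\top\bigr)v_j=\frac\kappa d\Sigma_jv_j.$$

Next consider $\mathbb E[z_u^*\Delta_{u'}x_s]$ with $u\ne u'$. If $u\ne s$, the factor $z_u^*$ is independent of the rest and has mean $O_\prec(d^{-1})$ by (G3). If $u=s$, the factor $\Delta_{u'}$ is independent of the rest and has mean $O(1/k)$. In both cases (4) bounds the term by $O_\prec(d^{-3/2})$. The terms with $u=u'$ sum to $(\kappa/d)g_j$, where
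$$\kappa\kappa_1=\sum_s\partial_{ss}f_s(0),\qquad\kappa\kappa_2=\sum_{s\ne u}\partial_{uu}f_s(0).$$
This case therefore contributes $\frac\kappa d(-\Sigma_jv_j+g_j)+O_\prec(d^{-3/2})$.

*One entry in $I_j$.* Each position $s$ is the unique such position with probability $k^{-1}(1+O(J/k))$. Condition on this event and on $p_s=p\in I_j$. By (5), the coefficients of the $x_u$ in $U_j$ and $U_0$ are bounded. By (4), the terms with $u\ne s$ have total expectation $O_\prec(d^{-1/2})$.

With conditional probability $1-O(J^2/k)$ the labels are distinct. The coefficient of $x_p$ in $U_j-U_0$ is then $f_s(h)+f_s(-\Delta)+O_\prec(d^{-1/2})$, where $h_s=y_*+\zeta_p-\Delta_p$ and $h_u=z_u-\Delta_u$ for $u\ne s$.

The first and second partial derivatives of $f_s$ are bounded on all of $\mathbb R^J$. In a first-order expansion in $z,\zeta,\Delta$, the remainder is thus $O_\prec(d^{-1/2})$, and the linear terms with $u\ne s$ have mean $O_\prec(d^{-1/2})$. The expected coefficient of $x_p$ is
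$$\phi_s(y_*)+\phi_s(0)-\bigl(\phi_s'(y_*)+\phi_s'(0)\bigr)\Delta_p+O_\prec\bigl(d^{-1/2}+|\zeta_p|\bigr).$$
Sum over $s$, average over $p\in I_j$, and substitute (8). The contribution is $\frac\kappa d\bigl(\Lambda m_j-\theta\sigma(\mathcal A^*\mathcal A\delta)_j\bigr)$, up to an error of the permitted size. ∎

### B.2 Stability for all time

**Lemma B.2 (Uniform stability).** Let $V(\tau)$, $0\le\tau\le\tau_*$, be a Lipschitz admissible path with $V(0)=0$. Suppose $\dot v_j=\frac d\kappa F_j(V)+O_\prec(d^{-1/2})$ almost everywhere. Then $\max_j\|\delta_j(\tau)\|\prec d^{-1/2}$, uniformly in $\tau$ and $\tau_*$.

*Proof.* Let $\boldsymbol\Sigma$ act on row $j$ as $\Sigma_j$, and absorb the extra error into $\rho$. By Lemma B.1 and (7),
$$\dot\delta=-(\boldsymbol\Sigma+\theta\sigma\mathcal A^*\mathcal A)\delta+g+\rho,\qquad|\rho|\prec d^{-1/2},\qquad\max_j\|\rho_j\|\prec d^{-1/2}+|\delta|. \tag{9}$$
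We use the following energy estimate. If $\dot y=-P(\tau)y+w(\tau)$ with $y(0)=0$ and $P(\tau)\succeq cI$, then $\|y\|\le c^{-1}\sup\|w\|$.

Put $D_*=\sup_{\tau\le\tau_*}\|\Delta(\tau)\|_{L^2}$. By (4) and (6), $g_j\prec D_*$. Decompose $\delta=\delta'+\delta''$, where
$$\delta_j'(\tau)=\int_0^\tau A_j(\tau-s)g_j(s)\,ds.$$
Then $\delta_j'\prec D_*$. For $p\in I_j$, and with $T$ as in Lemma A.2,
$$x_p^\top A_j(\tau')g_j=\frac{k\Lambda\kappa_1}{k-1}(T\Delta)_p+\kappa_2\,d\,\mathbb E_j[\Delta z^*]\;x_p^\top A_j(\tau')\bar x_j.$$
The last term is $O_\prec(d^{-1/2}D_*)$ by (G3). Lemma A.2 and the bound $\|A_j(\tau')\|_{\rm op}\le e^{-c\tau'}$ now give
$$\|\mathcal A\delta'\|_{L^2}\prec D_*\int_0^\infty\min\{d^{-1/4},e^{-c\tau'}\}\,d\tau'\prec d^{-1/4}D_*.$$

The other part satisfies
$$\dot\delta''=-(\boldsymbol\Sigma+\theta\sigma\mathcal A^*\mathcal A)\delta''-\theta\sigma\mathcal A^*\mathcal A\delta'+\rho.$$
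Since $\theta\sigma\ge0$, the energy estimate gives $|\delta''|\prec d^{-1/4}D_*+d^{-1/2}$. Substituting both bounds into (8) yields $D_*\prec d^{-1/4}D_*+d^{-1/2}$. By the choice of $c_0$, the first term can be absorbed. Hence $D_*\prec d^{-1/2}$ and $|\delta|\prec d^{-1/2}$.

Finally, $(\mathcal A^*\mathcal A\delta)_j=\bigl(\frac1n\sum_{p\in I_j}x_px_p^\top\bigr)\delta_j+O(|\delta|)$. Row $j$ of (9) becomes
$$\dot\delta_j=-\Bigl(\Sigma_j+\frac{\theta\sigma}{n}\sum_{p\in I_j}x_px_p^\top\Bigr)\delta_j+O_\prec(d^{-1/2}),$$
and the energy estimate completes the proof. ∎

### B.3 From the mean update to random reshuffling

Let $\gamma_e$ be the total rescaled step size in epoch $e\ge0$. Since $N\ge kd$, Assumption 2.3 gives
$$\gamma_e\le N\eta_0(e+1)^{-a}\le d^{-17}(e+1)^{-a}.$$
Group consecutive epochs into blocks, each with total step size $\gamma\in[d^{-4},2d^{-4}]$. Epoch $0$ contributes at most $d^{-17}$ to each block sum below and can be ignored. Within any later epoch, the step sizes differ by a factor of at most two.

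Consider a block starting at epoch $e_0$. Suppose that, given the past, the variables $Y_e$ are independent across its epochs and satisfy $|Y_e|\le2\gamma_e$. Hoeffding's inequality gives
$$\mathbb P\Bigl(\Bigl|\sum_e(Y_e-\mathbb EY_e)\Bigr|>\gamma d^{-3}\Bigr)\le2\exp\bigl(-d^7(e_0+1)^a/8\bigr). \tag{10}$$
Summed over all blocks and polynomially many such families, these probabilities are $o(1)$.

**Proposition B.3 (Trajectory approximation).** Put $\tau_t=\frac\kappa d\sum_{s<t}\eta_s$. With high probability, for every $t$ there is $u_t\in\mathbb R^d$ such that
$$\max_j\|w_{j,t}-u_t-v_j^*(\tau_t)\|\prec d^{-1/2}.$$

*Proof.* Set $V(0)=0$. Across a block that starts at $V^\circ$, let each row of $V$ change by the corresponding increment of $W$ minus $\gamma\,\mathbb EU_0(V^\circ)$, and interpolate linearly in $\tau$. At block boundaries, $V$ and $W$ differ by a common row shift, so they have the same coefficients $c_{pj}$.

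Moving every row by at most $\epsilon$ multiplies each $c_{pj}$ and each $e^{-\Delta_p}$ by $e^{O(\epsilon)}$. For $\epsilon\le1$, (5) shows that $U_j$, $U_0$, and $F_j$ then change by $O_\prec(\epsilon)$.

Suppose $V^\circ$ is admissible. Call a step regular if its last $H$ batches lie in one epoch. The other steps carry a fraction at most $2J/N\prec d^{-2}$ of the block's step size. At a regular step $t$, row $j$ moves along
$$\sum_{s=0}^t\beta^s\sum_{p\in\text{batch }t-s}c_{pj}(W_{t-s})\,x_p.$$

Each row of $W_{t-s}$ is within $2d^{-4}+s\eta_0$ of its value at the start of the block. The numbers $|c_{pj}(V^\circ)|$, $p\in[N]$, differ by a factor of at most $2k$, and $\beta e^{C\eta_0}\le e^{-(1-\beta)/2}$. By (5), the lags $s\ge H$ therefore have relative size at most
$$CBk\,e^{-(1-\beta)H/2}\le CBkN^{-10}.$$
For $s<H$, the coefficients equal those at $V^\circ$ up to a factor $1+O(d^{-4})$. The actual update is thus $U_j(V^\circ)+O_\prec(d^{-4})$, evaluated on the current window.

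That window is sampled without replacement, so its law is within $J^2/N$ of independent sampling in total variation. Given the past at the start of the block, the sums of $\eta_tU_j(V^\circ)$ over the regular steps of different epochs are independent. Applying (10) to each coordinate shows that row $j$ of $W$ changes across the block by $\gamma\bigl(\mathbb EU_j(V^\circ)+O_\prec(d^{-2})\bigr)$. Hence, throughout the block,
$$\dot v_j=\frac d\kappa F_j(V(\tau))+O_\prec(d^{-1}).$$

Suppose $\max_j\|\delta_j\|$ first reaches $d^{-1/4}$ at a finite time $\tau_*$. Lemma B.2 applies on $[0,\tau_*]$ and gives $\max_j\|\delta_j(\tau_*)\|\prec d^{-1/2}$, a contradiction. So the path is always admissible, and Lemma B.2 holds for all time. Within a block, the rows of $W$ and of $V$ move by $O(d^{-4})$, which covers the intermediate steps. ∎

### B.4 Proof of the limiting classifier geometry

*Proof of Theorem 3.2.* By (G1), the matrix with rows $m_j$ separates the data. Since $\tau_t\to\infty$, Proposition B.3 places the shifted rows within $O_\prec(d^{-1/2})$ of $\Lambda\Sigma_j^{-1}m_j$ for all large $t$.

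The nonzero eigenvalues of $\operatorname{Cov}_{I_j}$ are those of the centered Gram matrix of class $j$, divided by $n$. By (G1), they are at most $1/n+O_\prec(d^{-1/2})$. Thus (3) gives $\Sigma=\Sigma_j+\frac dkm_jm_j^\top+O_\prec(d^{-1/2})$ in operator norm. The normal equations, the Sherman–Morrison formula, and (G3) yield
$$w_j^{\rm ls}=\frac dk\Sigma^{-1}(m_j-\bar x)=\frac{\Sigma_j^{-1}m_j}{k/d+\varrho(\infty)}+O_\prec(d^{-1/2}). \tag{11}$$

Take $\lambda=\Lambda(k/d+\varrho(\infty))$, so that $1\le\lambda\prec1$. The rows of $W^{\rm ls}$ sum to zero and have norms in $[c,C]$. Centering therefore gives a relative error $O_\prec(d^{-1/2})$, which is at most $d^{-1/3}$. The conclusion is unchanged when the rescaling is undone. ∎

## C Proofs of the Accuracy Comparisons

For $i\ne j$, define
$$\mathsf Z_{ij}(W)=\frac{(w_i-w_j)^\top\mu_i}{\sqrt d\,\|\Gamma^{1/2}(w_i-w_j)\|},\qquad\mathsf Z=\min_{i\ne j}\mathsf Z_{ij}.$$
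Class $j$ beats the true class $i$ with probability $\bar\Phi(\sqrt d\,\mathsf Z_{ij}/r_{\rm te})$, where $\bar\Phi$ is the Gaussian tail. The error thus lies between $\pi_{\min}\bar\Phi(\sqrt d\,\mathsf Z/r_{\rm te})$ and $k\bar\Phi(\sqrt d\,\mathsf Z/r_{\rm te})$. As in Lemma C.24 of KSY, it follows that
$$\mathsf F_d(W)=\mathsf Z^2+o(1)\qquad\text{uniformly for }0\le\mathsf Z\le C. \tag{12}$$

### C.1 The population-error exponent

*Proof of Corollary 3.3.* The quantities $\mathsf Z_{ij}(W^{\rm ls})$ and $\varrho(\infty)$ are invariant under an invertible linear change of features, so we compute them with $\Gamma=I$.

Let $\nu_\alpha$ be the Marchenko–Pastur law, the limiting spectral distribution of $\mathcal W/k$. Put $\mathfrak g_i=\int(x+r^2)^{-i}\,d\nu_\alpha(x)$ for $i=1,2$. The Marchenko–Pastur equation (Bai and Silverstein, 2010, Chapter 3) and its derivative in $r^2$ read
$$\frac1{\mathfrak g_1}=r^2+\frac{\alpha}{\alpha+\mathfrak g_1},\qquad\frac{\mathfrak g_2}{\mathfrak g_1^2}=1+\frac{\alpha\mathfrak g_2}{(\alpha+\mathfrak g_1)^2}.$$
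With $\ell=\mathfrak g_1/(\alpha+\mathfrak g_1)$, these become
$$(1-\ell)(1-\alpha\ell)=\alpha r^2\ell,\qquad\mathfrak g_1^2/\mathfrak g_2=1-\alpha\ell^2.$$
The roots of the quadratic have product $1/\alpha$, and $\alpha\ell^2<1$, so $\ell$ is the smaller root.

Write $a_j=\Sigma_j^{-1}m_j$. By (2), (G3), and (G4), uniformly in $i$ and $j$,
$$a_j^\top m_i=\mathfrak g_1\mathbf 1\{i=j\}+o_{\mathbb P}(1),\qquad a_i^\top a_j=(\mathfrak g_2/\vartheta)\mathbf 1\{i=j\}+o_{\mathbb P}(1).$$
Also $\max_i\|\mu_i/\sqrt d-m_i/\sqrt\vartheta\|=O_{\mathbb P}(n^{-1/2})$. By (11), every $\mathsf Z_{ij}(W^{\rm ls})$ equals $\mathfrak g_1/\sqrt{2\mathfrak g_2}+o_{\mathbb P}(1)$, and the row differences of $W^{\rm ls}$ have norms bounded below. Theorem 3.2 transfers this value to $W_t$, and (12) gives the exponent.

If $\beta=0$ and $b$ is fixed, then $\kappa=\sqrt b(1-1/b)$, $\phi(0)=\sqrt b$, and $\phi(y_*)\to b$. Hence $\Lambda\to b/(\alpha(\sqrt b-1))$. By Proposition B.3 and (G3), for large $t$ the shifted correct-class logits equal $\Lambda\mathfrak g_1+o_{\mathbb P}(1)$, and all other logits are $o_{\mathbb P}(1)$. The loss is therefore $\log k-\Lambda\mathfrak g_1+o_{\mathbb P}(1)$, where $\mathfrak g_1=\alpha\ell/(1-\ell)$. ∎

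### C.2 Proof of the reversed accuracy ordering

This subsection uses the original feature scale. Let $\operatorname{mar}(W)=\min_{p,\,j\ne y_p}(w_{y_p}-w_j)^\top x_p$, and let $\gamma_\psi$ be its maximum on the unit ball of a norm $\psi$. We use three results of KSY.

- **(K1)** (Propositions C.26–C.27.) Let $\Gamma=I$ and $\alpha=1$. Uniformly over max-margin classifiers, $\mathsf F_d=1/\pi+o_{\mathbb P}(1)$ for the entrywise max norm, and $\mathsf F_d=32/(9\pi^2)+o_{\mathbb P}(1)$ for the spectral norm. Full-batch Adam and Muon have these respective exponents as $t\to\infty$.
- **(K2)** (Corollary B.12.) On separable data, RR-Signum and RR-Muon with momentum $\beta'$ satisfy $\liminf_t\operatorname{mar}(W_t^{\rm opt})/\psi(W_t^{\rm opt})\ge\gamma_\psi-C_X(1-\beta')$ in their respective norms, whenever the right side is positive. The constant $C_X$ depends only on the data and $b$.
- **(K3)** (Proposition E.6 and the formula following it.) Let $S$ be the sum of the negative per-example gradients, let $Q$ be the sum of their entrywise squares, and put $\Psi_\chi=S/\sqrt{S^2+\chi Q}$ entrywise. For $b\ge2$, the AdamProxy direction is a fixed positive multiple of $\Psi_{(N-b)/(b-1)}$. On separable data, iterates $W_{t+1}'=W_t'+a_t\Psi_\chi(W_t')$ with $0<a_t\to0$ and $\sum_ta_t=\infty$ satisfy
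$$\liminf_{t\to\infty}\frac{\operatorname{mar}(W_t')}{\sum_{s<t}a_s}\ge\frac{\gamma_{\max}^2}{2(1+\sqrt\chi)\max_p\|x_p\|_1}.$$

The bound in (K3) decays like $\chi^{-1/2}$ at small batch sizes. The next lemma shows that the row norms of $\Psi_\chi$ decay at the same rate.

**Lemma C.1 (Uniform self-normalized bound).** Let $(g_{ia})$ be a $k\times d$ standard Gaussian matrix with $d\le k\le3d$. There is an absolute constant $C_*\ge1$ such that, w.h.p.,
$$\sup_{\xi\in\mathbb R^k\setminus\{0\}}\ \sum_{a=1}^d\frac{(\sum_i\xi_ig_{ia})^2}{\sum_i\xi_i^2g_{ia}^2}\le C_*d.$$

*Proof.* In a given column, the $s$-th smallest absolute entry is below $(s/ek)^3$ with probability at most $\binom ks(s/ek)^{3s}\le(s/ek)^{2s}$. These bounds sum over $s\in[k]$ to $O(k^{-2})$. So w.h.p. this happens in no column, and also $\sum_ig_{ia}^2\le2k$ for every $a$.

Let $\xi_{(s)}$ be the $s$-th largest of the $|\xi_i|$, and scale $\xi$ so that $\max_s\xi_{(s)}(s/k)^{7/2}=1$. Using a maximizing $s$, we obtain for every $a$
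$$\sum_i\xi_i^2g_{ia}^2\ge(k/s)^7\sum_{i\le s}(i/ek)^6\ge k/(7e^6).$$

Let $\tilde\xi_i=2^{n_i}$, where $n_i\ge0$ is the least integer with $2^{n_i}\ge|\xi_i|$. Then $\sum_in_i\le k+\frac72\sum_s\log_2(k/s)\le7k$, so at most $2^{8k}$ vectors $\tilde\xi$ can occur. Since $\tilde\xi_i^2\le4\xi_i^2+1$, replacing $\xi$ by $\tilde\xi$ in the denominators increases them by at most an absolute factor.

With the denominators fixed in this way, the sum is convex in $\xi$ on the box $\prod_i[-\tilde\xi_i,\tilde\xi_i]$, so it is maximized at a vertex. Fix a vertex and condition on all $|g_{ia}|$. The summands are then independent squares $Y_a^2$ of Rademacher sums with unit variance, and $\mathbb Ee^{Y_a^2/4}\le\sqrt2$. Thus $\mathbb P(\sum_aY_a^2>ud)\le2^{d/2}e^{-ud/4}$. For a large absolute $u$, a union bound over at most $2^{9k}$ vertices finishes the proof. ∎

*Proof of Theorem 3.1.* In case 1, $(1-\ell)^2=r^2\ell\le\ell/4$, so $\ell\ge(9-\sqrt{17})/8$. Hence
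$$\frac{1-\ell^2}{2}<0.315<\frac1\pi<\frac{32}{9\pi^2}.$$
Corollary 3.3 and (K1) prove the claim for full-batch Adam and Muon. They also show that every max-margin classifier for either norm has accuracy above $\limsup_t\operatorname{Acc}(W_t)$.

Now fix the data. As $\epsilon\downarrow0$, the compact sets $\{\psi=1,\ \operatorname{mar}\ge\gamma_\psi-\epsilon\}$ decrease to the set of maximizers. Accuracy is continuous wherever the margin is positive, so the strict inequality holds uniformly on one of these sets. By (K2), the normalized RR-Muon or RR-Signum iterates eventually stay in that set when $\beta'$ is close enough to one.

In case 2, the data consist of $n$ copies of each $\mu_i$. AdamProxy is therefore the iteration in (K3) on the $k$ means, with $\chi=(N-b)/(n(b-1))\ge1$. With high probability, $\max_i\|\mu_i\|_1\le d$, and the matrix with rows $\operatorname{sign}(\mu_i)$ has margin $(\sqrt{2/\pi}+o(1))d$. Thus $\gamma_{\max}\ge d/2$, and the bound in (K3) is at least $d/(16\sqrt\chi)$.

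Each row of $S$ has the form $\sum_i\xi_i\mu_i$, and the same row of $Q$ has entries $\sum_i\xi_i^2\mu_i[a]^2$. By Lemma C.1, every row of $\Psi_\chi$ has norm at most $\sqrt{C_*d/\chi}$. Summing the updates bounds the rows of the iterates, and we obtain
$$\liminf_{t\to\infty}\mathsf Z(W_t^{\rm opt})\ge\frac{d/(16\sqrt\chi)}{\sqrt d\cdot2\sqrt{C_*d/\chi}}=\frac1{32\sqrt{C_*}}.$$
Set $c_1=1/(1024C_*)$. By (12), AdamProxy has exponent at least $c_1-o(1)$. The row method has exponent $(1-1/\alpha)/2<c_1/2$. ∎

### C.3 Proof of the comparison at identical hyperparameters

*Proof of Proposition 3.4.* We return to the rescaled variables, in which $\mathsf T_t=\frac bk\sum_{s<t}\eta_s$, and use the blocks of Appendix B.3. Suppose that at the start of a block
$$\mathsf T_t\le d^{1/3},\qquad\max_j\|w_{j,t}^{\rm spec}-\mathsf T_tm_j\|\le1. \tag{13}$$
By (G1), throughout the block all wrong-class logits are $O(1)$, and all correct-class logits are $\vartheta\mathsf T_t+O(1)$. The negative gradient of example $p$ is therefore $c_pu_px_p^\top$. Here $u_p=e_{y_p}+O(1/k)$ entrywise, and the positive scalars $c_p$ agree up to constant factors.

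*Distinct labels.* The negative batch gradient is proportional to $UDX$, where $U$ has columns $u_p$, $X$ has rows $x_p^\top$, and $D$ is diagonal with entries in $[c,C]$. Both $U^\top U$ and $XX^\top$ equal $I+O_\prec(d^{-1/2})$. The update is
$$U(U^\top U)^{-1/2}\,\operatorname{polar}\bigl((U^\top U)^{1/2}D(XX^\top)^{1/2}\bigr)\,(XX^\top)^{-1/2}X.$$
For nonsingular square matrices $P,P'$, the polar factors differ in Frobenius norm by at most $2\|P-P'\|_{\rm F}/(\sigma_{\min}(P)+\sigma_{\min}(P'))$ (R.-C. Li, 1995). Since $\operatorname{polar}(D)=I$, the update equals $U(I+O_\prec(d^{-1/2}))X$. Its row $j$ is
$$\sum_{p\in\text{batch}\cap I_j}\bigl(x_p+O_\prec(d^{-1/2})\bigr)+\sum_{p\in\text{batch}}O_\prec(1/k)\,x_p.$$

*A repeated label.* Each row of the update has norm at most one and lies in the span of the batch. By (G1), the Gram matrix of the distinct feature vectors in the batch is at least $cI$. The row is therefore $\sum_{p\in\text{batch}}O(1)\,x_p$.

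The batch containing a given example has a repeated label with probability at most $b^2/k$, independently of its position in the epoch. Apply (10) to $N/b$ times the step size at which that example is used, with and without the indicator of a repeated label. Over the block, each example receives total step size $(1+O(d^{-3}))\gamma b/N$, of which a fraction $O_\prec(1/k)$ comes from batches with a repeated label.

The increment of row $j$ across the block is thus
$$\frac{\gamma b}{k}\bigl(m_j+O_\prec(d^{-1/2})\bigr)+\frac{\gamma b}{N}\sum_p\xi_px_p,\qquad\xi_p\prec1/k.$$
By (4), the last term is $O_\prec(d^{-1/2}\gamma b/k)$. Induction over blocks preserves the second bound in (13) and gives
$$w_{j,t}^{\rm spec}=\mathsf T_tm_j+O_\prec(\mathsf T_td^{-1/2}+d^{-4})\qquad\text{whenever }\mathsf T_t\le d^{1/3}.$$

On the stated window, it follows that $\mathsf Z_{ij}(W_t^{\rm spec})=1/\sqrt2+o_{\mathbb P}(1)$ uniformly, and that all training margins exceed $\vartheta\mathsf T_t/2$. This gives the exponent and the loss bound for spectral SGD.

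For the row method, $\tau_t=\kappa k\mathsf T_t/(db)\ge d^{1/20}$ on the same window, so $v_j^*(\tau_t)=v_j^*(\infty)+O(d^{-1})$. Proposition B.3 and the computation in Appendix C.1 give its exponent. ∎
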